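\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gm}{\mathbin{\#}}

\title{BLEND - Combining Curvature and Correlation through a Matrix Geometric Mean for Optimization Under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inexpensive models can assist the optimization of a costly stochastic simulation because they share its curvature or because they share its noise. The guarantees for the BISTRO method of Dixon, Bomarito, Warner, and Gorodetsky benefit only from the second effect, through the product of a smoothness constant with the cost and variance of a multilevel estimator. We replace this product by one entry of the weighted geometric mean of a curvature matrix and an estimator covariance matrix. The new constant is never larger, can be arbitrarily smaller, and is defined for any ensemble of models, with no hierarchy and with only partial knowledge of the two matrices. An algorithm, BLEND, attains it up to a universal factor, both for nonconvex stationarity and in the $\mathcal O(1/n)$ rate under the Polyak--{\L}ojasiewicz inequality. Lower bounds for all adaptive sampling algorithms match up to constants for any fixed number of models, and up to a polylogarithm of the speedup in general. For two models we obtain the optimal cost in closed form. The gains from curvature and correlation can multiply even when no weighted multilevel splitting captures both.
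\end{abstract}

\section{Introduction}

Optimization under uncertainty requires many runs of a simulation, since the objective is an average over random inputs. When the simulation is expensive, it is natural to move most of these runs to cheaper models. A cheap model may resemble the expensive one as a function of the design (\emph{curvature}) or as a function of the random input (\emph{correlation}).

Dixon et al.~\cite{bistro} proposed BISTRO to use both resemblances. It runs a trust-region phase on a corrected low-fidelity model and then stochastic gradient descent with a multilevel Monte Carlo gradient (MLMC-SGD). They bound the long-run average squared gradient norm of the first phase by a noise floor, and show that the second phase approaches stationarity. Under strong convexity with constant $c_H$, the noise term in their bound on the optimality gap at budget $B$ is
\begin{equation}\label{eq:old}
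\frac{2\,L_HC_{ML}W_{ML}}{c_H^2\,B}.
\end{equation}
Here $L_H$ is the high-fidelity smoothness constant, and $C_{ML}$ and $W_{ML}$ are the cost and variance of the gradient estimator. None of these bounds contains a measure of how similar the curvatures are. The authors also leave estimators more efficient than MLMC to future work.

We ask what the two resemblances are worth together when any estimator and any algorithm may be used. The difficulty is that they need not agree. The combination of cheap models that best cancels the high-fidelity curvature can differ from the one that best cancels its noise, and the two can involve different models. A multilevel splitting must use one combination for both purposes.

Our answer uses a matrix $Q$ that describes the curvature of the ensemble, and the covariance matrix $\Psi^{-1}$ of its best linear unbiased estimator at unit cost. Index $0$ denotes the high-fidelity model. With the best estimator, the product in \eqref{eq:old} becomes the left-hand quantity below. We replace it by the right-hand one:
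\[
\Big[(Q_{00})^{1/3}\big((\Psi^{-1})_{00}\big)^{2/3}\Big]^{3/2}
\qquad\longrightarrow\qquad
\Big[(Q\gm\Psi^{-1})_{00}\Big]^{3/2},
\]
where $\gm$ is the matrix geometric mean with weights $1/3$ and $2/3$. We write $\cH$ for the new quantity after the sample allocation has been optimized.

The contributions are the following.
\begin{itemize}
\item An algorithm, BLEND (Best Linear Estimation with Nested Delays), that finds an $\epsilon$-stationary point at leading cost $\mathcal O(\cH\Delta\epsilon^{-4})$, where $\Delta$ is the initial gap. No model needs to be convex.
\item An $\mathcal O(1/B)$ rate with a correspondingly improved constant under the Polyak--{\L}ojasiewicz (PL) inequality, which is the only consequence of strong convexity needed for \eqref{eq:old}.
\item Lower bounds for both problems, valid for algorithms that choose models adaptively and reuse samples. They match up to constants for any fixed number of models.
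\item A closed form for the optimal bi-fidelity cost, with an example in which it is smaller by an unbounded factor than the guarantees of both optimal control variates and weighted multilevel splittings.
\end{itemize}

Section~\ref{sec:bg} defines the problem and the constant $\cH$, and Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:alg} describes BLEND. Section~\ref{sec:th} states the upper and lower bounds, and Section~\ref{sec:res} evaluates them in specific cases. The longer proofs are in the appendices.

\section{Background}\label{sec:bg}

We describe model ensembles in Section~\ref{sec:ens}, their linear estimators in Section~\ref{sec:blue}, and the geometric mean in Section~\ref{sec:mean}. Throughout, $\lesssim$ and $\asymp$ hide only universal constants.

\subsection{Optimization with a model ensemble}\label{sec:ens}

Let $J_0,\dots,J_m$ be differentiable functions of a design $x\in\mathbb R^d$ that share a random input $\xi$. Put $\R_i(x)=\E J_i(x,\xi)$ and assume $\E\nabla J_i=\nabla\R_i$. The objective is $\R_H=\R_0$. Other risk metrics fit this form if $J_i$ is an unbiased estimator and $\xi$ is a batch of inputs. For $a\in\mathbb R^{m+1}$, write $J_a=\sum_ia_iJ_i$ and $\R_a=\sum_ia_i\R_i$. Thus $\R_H=\R_{e_0}$ with $e_0=(1,0,\dots,0)^\top$.

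An algorithm has black-box access to independent samples $\xi_1,\xi_2,\dots$. A query names a model $i$, a design $x$, and a sample index $s$. It returns $J_i(x,\xi_s)$ and $\nabla J_i(x,\xi_s)$ at cost $C_i>0$, and we write $C_H=C_0$. Queries may be adaptive and randomized, and a sample may be reused with any model at any design.

Curvature and correlation are recorded by the Gram matrices
\begin{align*}
Q(x,x')_{ij}&=\frac{\langle\nabla\R_i(x)-\nabla\R_i(x'),\,\nabla\R_j(x)-\nabla\R_j(x')\rangle}{\|x-x'\|^2},\\
\Sigma(x)_{ij}&=\E\langle\nabla J_i(x,\xi)-\nabla\R_i(x),\,\nabla J_j(x,\xi)-\nabla\R_j(x)\rangle .
\end{align*}
Prior knowledge consists of two sets $\cQ$ and $\cS$ of possible upper bounds on these matrices. Each is a compact convex set of positive semidefinite matrices with at least one positive definite member. A singleton represents a known matrix bound, and a larger set represents partial knowledge. We put $L_H^2=\max_{Q\in\cQ}Q_{00}$.

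\subsection{Best linear unbiased estimation}\label{sec:blue}

We recall the multilevel best linear unbiased estimator (MLBLUE) of Schaden and Ullmann~\cite{blue}. A \emph{group} is a nonempty set $G$ of models evaluated on a common sample, at cost $C_G=\sum_{i\in G}C_i$. An \emph{allocation} is a family $\nu_G\ge0$ with $\sum_G\nu_GC_G=1$. For $\Sigma\succ0$, let $\cI_G$ be the inverse of the block $\Sigma_{GG}$ padded with zeros, and let
\[
\Psi=\Psi(\nu)=\sum_G\nu_G\cI_G .
\]
Suppose $\Psi\succ0$. If the vectors $b_G$ are supported on $G$ and sum to $a$, the Gauss--Markov theorem gives
\begin{equation}\label{eq:gm}
\sum_G\frac{b_G^\top\Sigma b_G}{\nu_G}\ge a^\top\Psi^{-1}a,
\qquad\text{with equality for }b_G=\nu_G\cI_G\Psi^{-1}a .
\end{equation}
The best cost--variance product for estimating one high-fidelity gradient is therefore
\[
\cV=\sup_{\Sigma\in\cS}\ \inf_\nu\ (\Psi^{-1})_{00}.
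\]
Whenever inverses appear, suprema run over positive definite matrices and infima over allocations with $\Psi\succ0$.

\subsection{The matrix geometric mean}\label{sec:mean}

The weighted geometric mean~\cite{bhatia} and our cost constant are
\begin{equation}\label{eq:H}
Q\gm\Psi^{-1}=Q^{1/2}\big(Q^{1/2}\Psi Q^{1/2}\big)^{-2/3}Q^{1/2},
\qquad
\cH=\sup_{Q\in\cQ,\ \Sigma\in\cS}\ \inf_\nu\ \big[(Q\gm\Psi^{-1})_{00}\big]^{3/2}.
\end{equation}
The quantity being minimized is homogeneous of degree $-1$ in $\Psi$. It is nonincreasing in $\Psi$ by the L\"owner--Heinz inequality.

Let $Q^{1/2}\Psi Q^{1/2}$ have eigenvalues $\lambda_k$ and orthonormal eigenvectors $o_k$, and put $q_k=o_k^\top Q^{1/2}e_0$. Then
\begin{equation}\label{eq:diag}
Q_{00}=\sum_kq_k^2,\qquad
(\Psi^{-1})_{00}=\sum_kq_k^2\lambda_k^{-1},\qquad
(Q\gm\Psi^{-1})_{00}=\sum_kq_k^2\lambda_k^{-2/3}.
\end{equation}
The eigenvalues are bounded above uniformly in $\nu$, so $\cH>0$. H\"older's inequality gives
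\begin{equation}\label{eq:Gamma}
\Gamma:=L_H\cV/\cH\ge1 .
\end{equation}
We call $\Gamma$ the \emph{speedup}, since it compares $\cH$ with the constant of SGD using the best linear estimator.

\section{Related Work}\label{sec:rel}

Table~\ref{tab} lists the leading cost of finding an $\epsilon$-stationary point. Its first three rows follow from the standard SGD analysis~\cite{gl13,bottou} with different estimators.

\begin{table}[h]
\centering
\caption{Coefficient of $\Delta\epsilon^{-4}$, up to universal constants. $W_H$ is the high-fidelity gradient variance. $L_{H-L}$ and $W_{H-L}$ are the smoothness constant and gradient variance of the difference of two models.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
\textbf{Method}&\textbf{Models}&\textbf{Coefficient}\\\hline\hline
SGD&one&$L_HC_HW_H$\\\hline
MLMC-SGD \cite{dereich,hu,bistro}&hierarchy&$L_HC_{ML}W_{ML}$\\\hline
SGD with MLBLUE&any ensemble&$L_H\cV$\\\hline
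AuxMOM \cite{aux}, high-fidelity cost only&two&$C_HL_{H-L}W_{H-L}$\\\hline
\textbf{BLEND}, total cost&any ensemble&$\cH$\\\hline
\end{tabular}
\end{table}

Correlation is exploited by MLMC~\cite{giles}, approximate control variates~\cite{acv}, and MLBLUE~\cite{blue}. Multilevel gradients are analyzed in~\cite{dereich,hu} and recently for risk-averse problems in~\cite{baum}. Gupta and Li~\cite{gupta} study switching between uncoupled biased oracles for strongly convex objectives.

The closest works on curvature split the objective into a cheap model and a smooth remainder. Woodworth et al.~\cite{wood} obtain convex rates that depend on the smoothness of the remainder. Chayti and Karimireddy~\cite{aux} apply momentum to the remainder, and benefit when it is both smooth and of low variance. Ishikawa~\cite{ishi} reuses fine-level MLMC increments for times inversely proportional to their smoothness constants, in order to reduce parallel time. We take from~\cite{aux,ishi} the idea that a slowly varying component can be remembered for longer. In those works the components being remembered are also the ones being sampled. BLEND chooses the two decompositions separately.

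The single-fidelity $\epsilon^{-4}$ lower bound is due to Arjevani et al.~\cite{arj}, building on Carmon et al.~\cite{carmon}. Recent single-fidelity lower bounds treat PL objectives~\cite{masiha} and reusable samples~\cite{chen}. Like~\cite{carmon,arj}, we hide random directions behind flat regions of the objective. Weak signals spread over many observations are used for finite sums by Peng et al.~\cite{peng}. For an ensemble, one joint noise law must limit the information in every group at once. We achieve this with correlated Gaussian noise and a periodic landscape that takes the place of the usual chain.

\section{BLEND - Algorithm}\label{sec:alg}

BLEND writes the objective as a sum of combinations of models, one for each of several time scales. It estimates every combination from the same group samples, and averages each estimate over its own window of past iterations. Algorithm~\ref{alg} uses the filters of Section~\ref{sec:filter} and the weights of Section~\ref{sec:weights}.

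\begin{algorithm}[h]
\caption{BLEND}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Initial design $x_0$, iteration count $P$, sampling budget $n$ per iteration, allocation $\nu$, weights $b_{G,\tau}$, step size $\eta=1/(2L_H)$
\STATE Set $x_k=x_0$ for $k<0$.
\FOR{$k=-2(\bar\tau-1),\dots,P-1$}
\STATE For each $G$, evaluate its models at $x_k$ on $N_G=\lceil n\nu_G\rceil$ fresh samples $\xi_{G,s}$.
\STATE For each window $\tau$, form $y_{\tau,k}=\sum_GN_G^{-1}\sum_{s=1}^{N_G}\nabla J_{b_{G,\tau}}(x_k,\xi_{G,s})$.
\IF{$k\ge0$}
\STATE Set $g_k=\sum_\tau(K_\tau y_\tau)_k$ and $x_{k+1}=x_k-\eta g_k$.
\ENDIF
\ENDFOR
\RETURN $\hat x$ drawn uniformly from $x_0,\dots,x_{P-1}$
\end{algorithmic}
\end{algorithm}

\subsection{Averaging over iterations}\label{sec:filter}

The windows are $\tau\in\{1,2,4,\dots,\bar\tau\}$, where $\bar\tau$ is the power of two in $[\Gamma,2\Gamma)$. Define
\[
(A_\tau y)_k=\frac1\tau\sum_{s=0}^{\tau-1}y_{k-s},\qquad K_\tau=2A_\tau-A_\tau^2 .
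\]
The filter $K_\tau$ is Tukey's twicing~\cite{tukey} of the moving average, and $K_1$ is the identity. Twicing makes the lag errors of different windows nearly orthogonal, so the bounds do not grow with the number of windows.

\subsection{Choice of weights}\label{sec:weights}

A \emph{plan} consists of a strictly positive allocation $\nu$ and vectors $b_{G,\tau}$ supported on $G$, such that the combinations $a_\tau=\sum_Gb_{G,\tau}$ satisfy $\sum_\tau a_\tau=e_0$. Its lag and noise are measured by
\begin{equation}\label{eq:DN}
\cD(Q)=\eta^2\sum_{\tau\ge2}\tau^2a_\tau^\top Qa_\tau,
\qquad
\cN(\Sigma)=\sum_\tau\sum_G\frac{b_{G,\tau}^\top\Sigma b_{G,\tau}}{\tau\nu_G}.
\end{equation}

\begin{lemma}[Existence of a plan]\label{lem:plan}
There is a plan with $\cD(Q)\le1/12$ for all $Q\in\cQ$ and $\cN(\Sigma)\le63\,\cH/L_H$ for all $\Sigma\in\cS$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:plan}.\end{proof}

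BLEND uses any such plan. Finding one is a convex feasibility problem that involves no simulations and does not depend on $d$ or on the target accuracy.

\section{Theoretical Results}\label{sec:th}

Section~\ref{sec:up} gives the convergence guarantees and compares them with those of BISTRO. Section~\ref{sec:low} shows how close they are to the best possible.

\subsection{BLEND Convergence}\label{sec:up}

\begin{assumption}\label{as:Q}
For all $x\ne x'$ there is $Q\in\cQ$ with $Q(x,x')\preceq Q$.
\end{assumption}

\begin{assumption}\label{as:S}
For a known $\omega\ge0$ and every $x$, there is $\Sigma\in\cS$ with $\Sigma(x)\preceq(1+\omega\|\nabla\R_H(x)\|^2)\,\Sigma$.
\end{assumption}

\begin{assumption}\label{as:gap}
$\R_\star=\inf\R_H$ is finite, and $\R_H(x_0)-\R_\star\le\Delta$ for a known $\Delta>0$.
\end{assumption}

These assumptions cover the setting of~\cite{bistro}. There $m=1$, the low-fidelity model is $L_L$-smooth, and the MLMC gradient with $N$ paired and $M$ unpaired samples has variance at most $W_{ML}+W_{V,ML}\|\nabla\R_H\|^2$. For $W_{ML}>0$, take $\omega=W_{V,ML}/W_{ML}$ and
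\begin{align*}
\cQ&=\{Q\succeq0:\ Q_{00}\le L_H^2,\ Q_{11}\le L_L^2\},\\
\cS&=\{\Sigma\succeq0:\ (\Sigma_{00}-2\Sigma_{01}+\Sigma_{11})/N+\Sigma_{11}/M\le W_{ML}\}.
\end{align*}
Applying \eqref{eq:gm} to the MLMC weights and using \eqref{eq:Gamma} gives
\begin{equation}\label{eq:compare}
\cH\le L_H\cV\le L_HC_{ML}W_{ML}.
\end{equation}
Any further knowledge of similarity shrinks the sets and can only decrease $\cH$.

\begin{theorem}[BLEND converges]\label{th:up}
Let Assumptions~\ref{as:Q}--\ref{as:gap} hold and put $\kappa_0=18000$. If $P\ge2\bar\tau$, $n>0$, and $n\ge2\kappa_0\omega\cV$, then
\begin{equation}\label{eq:main}
\E\Big[\frac1P\sum_{k=0}^{P-1}\|\nabla\R_H(x_k)\|^2\Big]
\le\frac{8L_H(\R_H(x_0)-\R_\star)}{P}+\frac{\kappa_0\cH}{L_H\,n}.
\end{equation}
With $\bar C=\sum_GC_G$, suitable $P$ and $n$ give $\E\|\nabla\R_H(\hat x)\|^2\le\epsilon^2$ at total cost
\begin{equation}\label{eq:cost}
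B\lesssim\frac{\cH\Delta}{\epsilon^4}+\frac{\cV}{\epsilon^2}
+\Big(\frac{L_H\Delta}{\epsilon^2}+\Gamma\Big)(\omega\cV+\bar C).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:up}.\end{proof}

The left side of \eqref{eq:main} is the quantity in the trust-phase theorem of~\cite{bistro}. Here it is bounded without convexity of the low-fidelity samples, and the noise term decreases with similarity of either kind. For the optimality gap we add the PL inequality.

\begin{assumption}\label{as:PL}
For a known $c_H\in(0,L_H]$ and all $x$, $\|\nabla\R_H(x)\|^2\ge2c_H(\R_H(x)-\R_\star)$.
\end{assumption}

\begin{theorem}[BLEND converges under the PL inequality]\label{th:PL}
Let Assumptions~\ref{as:Q}--\ref{as:gap} and~\ref{as:PL} hold, and let $0<\epsilon<\Delta$. Restarted BLEND attains $\E[\R_H(\hat x)-\R_\star]\le\epsilon$ at total cost
\[
B\lesssim\Big(\frac{\cH}{c_H^2}+\frac{\cV}{c_H}\Big)\frac1\epsilon
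+\Big(\frac{L_H}{c_H}+\Gamma\Big)(\omega\cV+\bar C)\log\frac{2\Delta}{\epsilon}.
\]
\end{theorem}
\begin{proof}
Put $\Delta_j=2^{-j}\Delta$. For each $j\ge0$ with $\Delta_j>\epsilon$, run BLEND from the previous output with
\[
P=\lceil16L_H/c_H\rceil+2\bar\tau,\qquad
n_j=2\kappa_0\Big(\frac{\cH}{L_Hc_H\Delta_j}+\omega\cV\Big).
\]
Suppose the expected gap before stage $j$ is at most $\Delta_j$. Applying \eqref{eq:main} conditionally on the starting point bounds the expected squared gradient norm of the output by $c_H\Delta_j$. Its expected gap is then at most $\Delta_{j+1}$. Stage $j$ costs at most $2P(n_j+\bar C)$. Sum these costs using $\sum_j1/\Delta_j\le2/\epsilon$ and $\Gamma\cH/L_H=\cV$.
\end{proof}

The coefficient of $1/\epsilon$ equals $(L_H\cV/c_H^2)(1/\Gamma+c_H/L_H)$. Up to a universal constant, it improves \eqref{eq:old} by the factor $C_{ML}W_{ML}/\cV$ from better estimation, times the factor $\min\{\Gamma,L_H/c_H\}$ from curvature.

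The curvature gain concerns PL objectives. If $\R_H$ is strongly convex, $\omega=0$, and $\cS$ is a singleton, the known method of~\cite{gl12} with an MLBLUE gradient already has coefficient of order $\cV/c_H$. We claim no improvement on that case.

\subsection{Lower Bounds}\label{sec:low}

Fix the costs, $\cQ$, $\cS$, $\omega$, and $\Delta$. Let $B_{\rm st}(\epsilon)$ be the infimum of the budgets with which, in every dimension, some algorithm guarantees $\E\|\nabla\R_H(\hat x)\|^2\le\epsilon^2$ on all ensembles satisfying Assumptions~\ref{as:Q}--\ref{as:gap}. Define $B_{\rm PL}(\epsilon)$ in the same way for the goal $\E[\R_H(\hat x)-\R_\star]\le\epsilon$, with Assumption~\ref{as:PL} added.

\begin{theorem}[Minimax cost of an ensemble]\label{th:low}
Let $\Lambda=\min\{m+1,\,1+\log\Gamma\}^{5/2}$. For all sufficiently small $\epsilon$,
\begin{align*}
\frac{\cH\Delta}{\Lambda}\ &\lesssim\ \epsilon^4B_{\rm st}(\epsilon)\ \lesssim\ \cH\Delta,\\
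\frac{\cH}{\Lambda c_H^2}+\frac{\cV}{c_H}\ &\lesssim\ \epsilon\,B_{\rm PL}(\epsilon)\ \lesssim\ \frac{\cH}{c_H^2}+\frac{\cV}{c_H}.
\end{align*}
In particular, both costs are determined up to universal constants for two fidelities.
\end{theorem}
\begin{proof}
Theorems~\ref{th:up} and~\ref{th:PL} give the upper bounds. The lower bounds are proved in Appendix~\ref{app:low}.
\end{proof}

In the hard ensembles, the mean of model $i$ is $v_i$ times one unknown function, with $v_0=1$. Two numbers describe such an ensemble:
\begin{equation}\label{eq:li}
\ell(v)=(v^\top Q^{-1}v)^{-1/2},\qquad
\iota(v)=\max_G\frac{v^\top\cI_Gv}{C_G}.
\end{equation}
The first is the largest smoothness constant that $Q$ allows for the unknown function. The second is the most information about it that a unit of budget can buy. The next lemma connects them to the geometric mean.

\begin{lemma}[Duality]\label{lem:dual}
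Let $\cH_1=\sup\ell(v)/\iota(v)$, taken over $Q\in\cQ$, $\Sigma\in\cS$, and $v$ with $v_0=1$. Then $\cV=\sup1/\iota(v)$ over the same range, and $\cH_1\le\cH\lesssim\Lambda\cH_1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dual}.\end{proof}

For $m=0$ we have $\cH=L_HC_HW_H$, in agreement with~\cite{arj}. For a fixed number of models, the ratio $L_HC_HW_H/\cH$ therefore measures, up to constants, how much the cheap models reduce the optimal cost of stationarity. The criterion in~\cite{bistro} for a useful low-fidelity model compares the upper bounds of two particular methods. This ratio compares the best possible methods.

\section{Results}\label{sec:res}

We now evaluate $\cH$ analytically when $\cQ=\{Q\}$ and $\cS=\{\Sigma\}$. Define
\[
\delta^2=\min_{a_0=1}a^\top Qa=\frac1{(Q^{-1})_{00}},\qquad
W_R=\min_{a_0=1}a^\top\Sigma a=\frac1{(\Sigma^{-1})_{00}}.
\]
Thus $\delta$ is the curvature, and $W_R$ the variance, that the cheap models cannot cancel. The two minimizers are unrelated in general.

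\subsection{Inexpensive Low-Fidelity Models}

\begin{proposition}[The gains multiply]
For $m\ge1$, $\cH\to C_H\,\delta\,W_R$ as $C_1,\dots,C_m\to0$.
\end{proposition}
\begin{proof}
Since $\cI_G\preceq\Sigma^{-1}$, we have $\ell(e_0)=\delta$ and $\iota(e_0)\le1/(C_HW_R)$. Lemma~\ref{lem:dual} gives $\cH\ge C_H\delta W_R$.

Conversely, let $c=C_1+\dots+C_m<1$. Allocate $c^{-1/2}$ to the group $\{1,\dots,m\}$ and $(1-\sqrt c)/(C_H+c)$ to the group of all models. Block inversion gives $\Psi^{-1}\to C_HW_R\,e_0e_0^\top$ as $c\to0$. Hence
\[
Q\gm\Psi^{-1}=Q^{1/2}\big(Q^{-1/2}\Psi^{-1}Q^{-1/2}\big)^{2/3}Q^{1/2}\to(C_H\delta W_R)^{2/3}e_0e_0^\top.\qedhere
\]
\end{proof}

The single-fidelity constant is thus multiplied by both $\delta/L_H$ and $W_R/W_H$. This holds even if one model supplies only curvature and another supplies only correlation.

\subsection{Two Fidelities}

Let $m=1$ and $C_L=C_1\le C_H$. Put $L_L^2=Q_{11}$, $W_L=\Sigma_{11}$, $\alpha=Q_{01}/Q_{11}$, and $\beta=\Sigma_{01}/\Sigma_{11}$. Then $J_0-\alpha J_1$ has the smallest curvature bound and $J_0-\beta J_1$ has the smallest variance bound.

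\begin{corollary}[Optimal bi-fidelity cost]\label{cor:two}
With division by zero read as $+\infty$,
\[
\cH\asymp C_H\delta W_R
+|\alpha|^3L_L\min\Big\{C_LW_L,\frac{C_HW_R}{(\alpha-\beta)^2}\Big\}
+|\beta|^3C_LW_L\min\Big\{L_L,\frac{\delta}{|\alpha-\beta|}\Big\}.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:dual}, $\cH\asymp\cH_1$. For $v=(1,s)^\top$ we have $v^\top\Sigma^{-1}v=(1-\beta s)^2/W_R+s^2/W_L$, and similarly for $Q$. In $\iota(v)$, the term of the group $\{0\}$ is at most twice that of $\{0,1\}$. Therefore
\[
\frac{\iota(v)}{\ell(v)}\asymp
\Big(\frac{|1-\alpha s|}{\delta}+\frac{|s|}{L_L}\Big)
\Big(\frac{|1-\beta s|}{\sqrt{C_HW_R}}+\frac{|s|}{\sqrt{C_LW_L}}\Big)^2 .
\]
Both factors are positive and piecewise linear, with breakpoints among the finite values of $0$, $1/\alpha$, and $1/\beta$. The right side is log-concave between breakpoints and increases beyond the outermost ones. Its minimum is therefore at a breakpoint, and the three breakpoints give the three terms.
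\end{proof}

\subsection{Comparison with Multilevel Splittings}

Take $C_H=L_L=W_L=1$, $\alpha=1$, $\beta=2$, $\delta=W_R=\zeta$, and $C_L=\zeta^2$, with $\zeta$ small. The constant of MLMC-SGD is at least one. The constant of SGD with the best control variate is $L_H\cV\gtrsim\zeta$, since $\cV\ge1/\iota(e_0)$.

Now consider any weighted splitting $J_0=bJ_1+(J_0-bJ_1)$. The product of the smoothness and variance bounds of its expensive term is
\[
\big(\zeta^2+(b-1)^2\big)^{1/2}\big(\zeta+(b-2)^2\big)\ge\zeta/4 .
\]
By the single-fidelity lower bound, a guarantee that uses only the smoothness and variance bounds of the two terms has a coefficient at least of this order. This remains so however past gradients are reused.

Corollary~\ref{cor:two} gives $\cH\asymp\zeta^2$, so BLEND improves on all of these guarantees by a factor of order at least $1/\zeta$. Unequal coefficients arise easily: in the quadratic test problem of~\cite{bistro}, a rescaling of the design variable gives $\alpha=1.05^2$ and $\beta=1.05$.

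\section{Conclusion}

The joint value of curvature and correlation in a model ensemble is described by a matrix geometric mean. BLEND attains the resulting cost for stationarity and under the PL inequality. For a fixed number of models, no sampling algorithm improves the leading term by more than a constant factor.

Several limitations remain. For growing ensembles the bounds differ by $\Lambda$, and we do not know whether this factor can be removed. The universal constants are large and have not been optimized, and the lower-order term $\bar C$ counts all groups. The method needs the sets $\cQ$ and $\cS$ in advance, and we have not tested it numerically. Finally, the lower bounds use high-dimensional examples and do not apply when individual samples are known to be convex or uniformly smooth.

\begin{thebibliography}{99}\small
\bibitem{anderson} T.~W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} 6 (1955).
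\bibitem{arj} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, Lower bounds for non-convex stochastic optimization, \emph{Math. Program.} 199 (2023).
\bibitem{baum} N.~Baumgarten, P.~A. Guth, D.~Schneiderhan, and T.~Vanzan, Multilevel stochastic gradient descent for risk-averse PDE-constrained optimization, arXiv:2606.09291.
\bibitem{bhatia} R.~Bhatia, \emph{Positive Definite Matrices}, Princeton University Press, 2007.
\bibitem{bottou} L.~Bottou, F.~E. Curtis, and J.~Nocedal, Optimization methods for large-scale machine learning, \emph{SIAM Rev.} 60 (2018).
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020).
\bibitem{aux} E.~M. Chayti and S.~P. Karimireddy, Optimization with access to auxiliary information, \emph{Trans. Mach. Learn. Res.} (2024).
\bibitem{chen} Q.~Chen et al., Matching complexity for second-order stationary point with sample reuse, arXiv:2610.16832.
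\bibitem{dereich} S.~Dereich and T.~M\"uller-Gronbach, General multilevel adaptations for stochastic approximation algorithms of Robbins--Monro and Polyak--Ruppert type, \emph{Numer. Math.} 142 (2019).
\bibitem{bistro} T.~O. Dixon, G.~F. Bomarito, J.~E. Warner, and A.~A. Gorodetsky, BISTRO - A bi-fidelity stochastic gradient framework using trust-regions for optimization under uncertainty, arXiv:2512.09055.
\bibitem{gl12} S.~Ghadimi and G.~Lan, Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I, \emph{SIAM J. Optim.} 22 (2012).
\bibitem{gl13} S.~Ghadimi and G.~Lan, Stochastic first- and zeroth-order methods for nonconvex stochastic programming, \emph{SIAM J. Optim.} 23 (2013).
\bibitem{giles} M.~B. Giles, Multilevel Monte Carlo path simulation, \emph{Oper. Res.} 56 (2008).
\bibitem{acv} A.~A. Gorodetsky, G.~Geraci, M.~S. Eldred, and J.~D. Jakeman, A generalized approximate control variate framework for multifidelity uncertainty quantification, \emph{J. Comput. Phys.} 408 (2020).
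\bibitem{gupta} S.~Gupta and T.~Li, When is a better LLM worth paying for? Stochastic optimization with switching mixed-fidelity oracles, arXiv:2610.21139.
\bibitem{hu} Y.~Hu, X.~Chen, and N.~He, On the bias-variance-cost tradeoff of stochastic optimization, \emph{NeurIPS}, 2021.
\bibitem{ishi} K.~Ishikawa, On the parallel complexity of multilevel Monte Carlo in stochastic gradient descent, arXiv:2310.02402.
\bibitem{kw} J.~Kiefer and J.~Wolfowitz, The equivalence of two extremum problems, \emph{Canad. J. Math.} 12 (1960).
\bibitem{masiha} S.~Masiha, N.~Kiyavash, and P.~Thiran, Sharp first-order lower bounds under $\alpha$-Polyak--{\L}ojasiewicz conditions, arXiv:2606.28278.
\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia, Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness, arXiv:2609.00045.
\bibitem{blue} D.~Schaden and E.~Ullmann, On multilevel best linear unbiased estimators, \emph{SIAM/ASA J. Uncertain. Quantif.} 8 (2020).
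\bibitem{sion} M.~Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958).
\bibitem{tukey} J.~W. Tukey, \emph{Exploratory Data Analysis}, Addison-Wesley, 1977.
\bibitem{wood} B.~Woodworth, K.~Mishchenko, and F.~Bach, Two losses are better than one: Faster optimization using a cheaper proxy, \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Existence of a Plan}\label{app:plan}

We use Sion's theorem~\cite{sion} here and in Appendix~\ref{app:dual}: for a continuous convex--concave function on a product of convex sets, one of them compact, the infimum and supremum may be exchanged.

Put $h=\cH/L_H=2\eta\cH=\cV/\Gamma$. First fix positive definite $Q\in\cQ$ and $\Sigma\in\cS$. There is a strictly positive allocation with
\[
(Q\gm\Psi^{-1})_{00}\le(3\cH)^{2/3},\qquad(\Psi^{-1})_{00}\le3\cV .
\]
To obtain it, take for each of the infima defining $\cH$ and $\cV$ an allocation within a factor $6/5$ of optimal. Give each weight $2/5$, and give weight $1/5$ to any strictly positive allocation. Monotonicity and homogeneity yield both bounds.

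In the notation of \eqref{eq:diag}, the vectors $a^{(k)}=q_kQ^{-1/2}o_k$ sum to $e_0$. They are orthogonal for both $Q$ and $\Psi^{-1}$, with squared norms $q_k^2$ and $q_k^2/\lambda_k$ respectively. Set
\[
t_k=\frac{1}{6\eta(3\cH\lambda_k)^{1/3}},
\]
and let $\tau_k$ be the largest window not exceeding $\max\{1,t_k\}$. Then $\tau_k\le t_k$ whenever $\tau_k\ge2$, and always $1/\tau_k\le2/t_k+1/\bar\tau$. Take $a_\tau=\sum_{k:\tau_k=\tau}a^{(k)}$ and $b_{G,\tau}=\nu_G\cI_G\Psi^{-1}a_\tau$. By \eqref{eq:gm} and \eqref{eq:diag},
\[
\cD(Q)\le\eta^2\sum_kt_k^2q_k^2\le\frac1{36},\qquad
\cN(\Sigma)=\sum_k\frac{q_k^2}{\lambda_k\tau_k}\le36\eta\cH+\frac{3\cV}{\Gamma}=21h .
\]

Now consider $36\cD(Q)+\cN(\Sigma)/(21h)$. It is convex in the plan and linear in $(Q,\Sigma)$. Its infimum over plans is a nonnegative concave function on $\cQ\times\cS$ that is at most $2$ at positive definite pairs. Mixing any pair with a vanishing amount of a positive definite pair shows that it is at most $2$ everywhere. By Sion's theorem, one plan has value at most $3$ on all of $\cQ\times\cS$. This proves Lemma~\ref{lem:plan}.\qed

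\section{BLEND Convergence}\label{app:up}

Let $U=\sum_{k=0}^{P-1}\E\|\nabla\R_H(x_k)\|^2$ and $M=\sum_{k=0}^{P-1}\E\|g_k\|^2$. Both are finite, by induction on $k$ and Assumptions~\ref{as:Q} and~\ref{as:S}. Put $\mu_{\tau,k}=\nabla\R_{a_\tau}(x_k)$. Since $\sum_\tau a_\tau=e_0$ and $I-K_\tau=(I-A_\tau)^2$,
\[
g_k-\nabla\R_H(x_k)=\underbrace{\sum_\tau\big(K_\tau(y_\tau-\mu_\tau)\big)_k}_{\mathrm{noise}_k}
-\underbrace{\sum_{\tau\ge2}\big((I-A_\tau)^2\mu_\tau\big)_k}_{\mathrm{lag}_k}.
\]

\paragraph{Lag.} We apply a Littlewood--Paley argument to each realized path. Extend the path by $x_k=x_P$ for $k>P$, so that $d_{\tau,k}=\mu_{\tau,k}-\mu_{\tau,k-1}$ is finitely supported. With $A_\tau(z)=\tau^{-1}\sum_{s<\tau}z^s$, the sequence $(I-A_\tau)^2\mu_\tau$ is obtained from $d_\tau$ by the polynomial filter $(1-A_\tau(z))^2/(1-z)$.

For $|z|=1$ and $w=|1-z|>0$ we have $|1-A_\tau(z)|\le\min\{2,\tau w/2\}$. The modulus of the filter is therefore at most $\tau\min\{\tau w/4,\,4/(\tau w)\}$. Since the windows are powers of two,
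\[
\sum_\tau\min\{\tau w/4,\,4/(\tau w)\}^2\le2\sum_{j\ge0}4^{-j}=\frac83 .
\]
Cauchy--Schwarz over $\tau$ and Parseval's identity give
\[
\sum_k\|\mathrm{lag}_k\|^2\le\frac83\sum_k\sum_{\tau\ge2}\tau^2\|d_{\tau,k}\|^2
\le\frac83\cdot\frac1{12}\sum_{k=0}^{P-1}\|g_k\|^2 .
\]
The last step applies Assumption~\ref{as:Q} to each pair of consecutive iterates, and then Lemma~\ref{lem:plan}.

\paragraph{Noise.} The coefficients $K_\tau(s)$ satisfy $|K_\tau(s)|\le2/\tau$ and $\sum_s|K_\tau(s)|\le3$. Thus, for any seminorm and any vectors $b_\tau$,
\begin{equation}\label{eq:schur}
\sum_s\Big\|\sum_\tau K_\tau(s)b_\tau\Big\|^2
\le\sum_{\tau,\tau'}\frac{6\|b_\tau\|\|b_{\tau'}\|}{\max\{\tau,\tau'\}}
\le6\Big(\sum_{j\in\mathbb Z}2^{-|j|/2}\Big)\sum_\tau\frac{\|b_\tau\|^2}{\tau}
\le35\sum_\tau\frac{\|b_\tau\|^2}{\tau}.
\end{equation}
The sampling errors of different iterations and groups are martingale differences with deterministic weights, so their second moments add. Group $G$ at iteration $i$ enters $\mathrm{noise}_k$ with weight vector $\sum_\tau K_\tau(k-i)b_{G,\tau}$.

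Condition on $x_i$ and apply \eqref{eq:schur} in the seminorm of the matrix $\Sigma$ supplied by Assumption~\ref{as:S}. Summing over $G$ and $i$ yields
\[
\sum_{k=0}^{P-1}\E\|\mathrm{noise}_k\|^2
\le\frac{35\cdot63h}{n}\sum_{i=-2(\bar\tau-1)}^{P-1}\big(1+\omega\E\|\nabla\R_H(x_i)\|^2\big)
\le\frac{\kappa_0h}{4n}(P+\bar\tau\omega U).
\]
Here we used $P\ge2\bar\tau$ and $x_i=x_0$ for $i<0$.

\paragraph{Descent.} The gradient of $\R_H$ is $L_H$-Lipschitz and $\eta L_H=1/2$, so
\[
\R_H(x_{k+1})\le\R_H(x_k)-\frac\eta2\|\nabla\R_H(x_k)\|^2-\frac\eta4\|g_k\|^2+\frac\eta2\|g_k-\nabla\R_H(x_k)\|^2 .
\]
Summing and inserting the two estimates gives
\[
U+\frac M2\le4L_H(\R_H(x_0)-\R_\star)+\frac{4M}{9}+\frac{\kappa_0h}{2n}(P+\bar\tau\omega U).
\]
Because $h\bar\tau\le2\cV$ and $n\ge2\kappa_0\omega\cV$, the coefficient of $U$ on the right is at most $1/2$. This proves \eqref{eq:main}.

The run costs at most $2P(n+\bar C)$. The choices $P=\lceil16L_H\Delta/\epsilon^2\rceil+2\bar\tau$ and $n=2\kappa_0(h/\epsilon^2+\omega\cV)$ give \eqref{eq:cost}.\qed

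\section{Duality}\label{app:dual}

Fix positive definite $Q\in\cQ$ and $\Sigma\in\cS$. Recall that $\min_{v_0=1}v^\top Xv=1/(X^{-1})_{00}$ for $X\succ0$, and note that $\iota(v)=\max_\nu v^\top\Psi(\nu)v$. For $t\ge0$, Sion's theorem gives
\begin{equation}\label{eq:dual}
\max_\nu\ \inf_{v_0=1}v^\top\big(\Psi(\nu)+tQ^{-1}\big)v=\inf_{v_0=1}\big(\iota(v)+t/\ell(v)^2\big).
\end{equation}
By concavity, restricting to $\Psi(\nu)\succ0$ does not change the supremum. The case $t=0$ thus proves the formula for $\cV$. Since $\ell(v)\le L_H$, it also shows that $\Gamma_1:=L_H\cV/\cH_1\ge1$.

\paragraph{The bound $\cH_1\le\cH$.} Take any allocation with $\Psi\succ0$ and any $v$ with $v_0=1$, and put $w_k=o_k^\top Q^{-1/2}v$. Then $\sum q_kw_k=1$, $\sum w_k^2=\ell(v)^{-2}$, and $\sum\lambda_kw_k^2\le\iota(v)$. The Cauchy--Schwarz and H\"older inequalities give
\[
1\le\Big(\sum_kq_k^2\lambda_k^{-2/3}\Big)\Big(\sum_kw_k^2\lambda_k^{2/3}\Big)
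\le(Q\gm\Psi^{-1})_{00}\,\big(\iota(v)/\ell(v)\big)^{2/3}.
\]

\paragraph{The bound in terms of $m$.} Following Kiefer and Wolfowitz~\cite{kw}, let $\nu$ maximize $\log\det\Psi(\nu)$. First-order optimality gives $\operatorname{tr}(\Psi^{-1}\cI_G)/C_G\le m+1$ for every $G$. Hence $\iota(v)\le(m+1)v^\top\Psi v$ for all $v$.

If $q_k\ne0$, the vector $v=Q^{1/2}o_k/q_k$ has $v_0=1$, $\ell(v)=|q_k|$, and $v^\top\Psi v=\lambda_k/q_k^2$. It follows that $q_k^2\lambda_k^{-2/3}\le((m+1)\cH_1)^{2/3}$. Summing over $k$ and taking the supremum over $Q$ and $\Sigma$ gives $\cH\le(m+1)^{5/2}\cH_1$.

\paragraph{The bound in terms of $\Gamma$.} We have $\iota+t/\ell^2\ge t^{1/3}(\iota/\ell)^{2/3}$. By \eqref{eq:dual}, for each $t>0$ there is an allocation $\nu_t$ with
\[
\big((\Psi(\nu_t)+tQ^{-1})^{-1}\big)_{00}\le t^{-1/3}\cH_1^{2/3}.
\]
Choose also $\nu^\star$ with $(\Psi(\nu^\star)^{-1})_{00}\le2\cV$. Let $J=\lfloor\log_2\Gamma_1\rfloor$ and $t_j=8^j\cH_1^2/\cV^3$. Apply \eqref{eq:diag} to $\tilde\Psi=\Psi(\nu^\star)+\sum_{j=0}^J\Psi(\nu_{t_j})$, and split $\sum_kq_k^2\lambda_k^{-2/3}$ by the size of $\lambda_k$.
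\begin{itemize}
\item Eigenvalues below $t_0$ contribute at most $2\cV t_0^{1/3}=2\cH_1^{2/3}$.
\item On $[t_j,8t_j)$ with $0\le j\le J$, we have $\lambda^{-2/3}\le4t_j^{1/3}/(\lambda+t_j)$. Since $\sum_kq_k^2/(\lambda_k+t_j)=((\tilde\Psi+t_jQ^{-1})^{-1})_{00}$, each such interval contributes at most $4\cH_1^{2/3}$.
\item The remaining eigenvalues contribute at most $L_H^2t_{J+1}^{-2/3}=4^{-J-1}\Gamma_1^2\cH_1^{2/3}\le\cH_1^{2/3}$.
\end{itemize}
The total is at most $4(J+2)\cH_1^{2/3}$. The matrix $\tilde\Psi/(J+2)$ comes from an allocation, so $\cH\le8(J+2)^{5/2}\cH_1$.

With $\varrho=\cH/\cH_1$, this gives $\varrho\le8(2+\log_2\Gamma+\log_2\varrho)^{5/2}$. If $\varrho\le\Gamma$, then $\varrho\lesssim(1+\log\Gamma)^{5/2}$. Otherwise $\varrho\le8(2+2\log_2\varrho)^{5/2}$, which bounds $\varrho$ by a universal constant.\qed

\section{A Hard Landscape}\label{app:land}

The landscape has a periodic variable $t$ and $p$ blocks $z_j\in\mathbb R^D$. Each block contains a hidden well. When $t$ is near $j$, a linear term draws $z_j$ into its well, and this in turn pushes $t$ forward. The motion can stop only after a fixed fraction of all the wells is occupied.

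Fix the following smooth functions.
\begin{itemize}
\item $\theta\ge0$ is supported in $[-1,1]$ and satisfies $\sum_{j\in\mathbb Z}\theta(t-j)=1$. In particular $\int\theta=1$.
\item $\phi:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\phi'|\le2$.
\item $\psi:\mathbb R^D\to[0,1]$ is a nonincreasing function of $\|z\|$. It equals $1$ for $\|z\|\le1/4$ and $0$ for $\|z\|\ge1/2$.
\item $\rho(z)$ is $z$ times a radial cutoff with values in $[0,1]$. The cutoff equals $1$ for $\|z\|\le3$ and $0$ for $\|z\|\ge4$.
\end{itemize}
The radial profiles do not depend on $D$, so the derivative bounds do not either.

Let $p\ge100$ be an integer, and extend $\theta$ and $\phi$ with period $p$. Let $\sigma$ be the $p$-periodic solution of $\sigma'=(\theta-1/p)\sigma$ with minimum $1$. Then $1\le\sigma\le e$. Call block $j$ \emph{active} if $t$ is at distance less than $2$ from $j$ modulo $p$. At most four blocks are active at any point.

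Call $u=(u_1,\dots,u_p)$ \emph{admissible} if $3/4\le\|u_j\|\le5/4$ for all $j$. For $x=(t,z_1,\dots,z_p)$, define
\begin{align*}
E_j&=\tfrac12\|\rho(z_j)\|^2-\phi(t-j)\langle u_j,\rho(z_j)\rangle-32\,\psi(z_j-u_j),\\
\Phi(x)&=\sum_{j=1}^p\Big[\sigma(t-j)E_j+\kappa_1(\|z_j\|-2)_+^2\Big],\\
T(x)[w]&=\sum_{j=1}^p\sigma(t-j)\phi(t-j)\langle w_j,\rho(z_j)\rangle .
\end{align*}
Here $\kappa_1\ge1$ is a universal upper bound on $e\|\nabla_{z_j}E_j\|$ for admissible $u$. We say that $x$ \emph{occupies} well $j$ if $\|z_j-u_j\|<1/2$. Finally, put $F=\chi\circ\Phi$, where $\chi$ is the $C^1$ function
\[
\chi(s)=s+2p\quad(s\ge-p),\qquad\chi(s)=\frac{(s+3p)_+^2}{4p}\quad(s\le-p).
\]

\begin{lemma}\label{lem:land}
There is a universal constant $\kappa_2$ such that the following hold for admissible $u$.
\begin{enumerate}
\item[(a)] $F(0)=2p$, $\min F=0$, and $F\le610\,p\,\|\nabla F\|^2$ everywhere.
\item[(b)] If $x$ occupies at most $p/100$ wells, then $F=\Phi+2p$ near $x$, $F(x)>p$, and $\|\nabla F(x)\|>1/4$.
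\item[(c)] $\nabla F$ is $\kappa_2$-Lipschitz, and $\|\nabla_xT(x)[w]\|^2\le\frac{\kappa_2}{4}\sum_{j\ \mathrm{active}}\|w_j\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:wall}
\|z_j\|\ge2\quad\Longrightarrow\quad\|\nabla_{z_j}\Phi\|\ge\max\{3/4,\ \kappa_1(\|z_j\|-2)\}.
\end{equation}
For $2\le\|z_j\|\le3$, we have $\nabla_{z_j}E_j=z_j-\phi(t-j)u_j$. The radial derivative of $\Phi$ is then at least $3/4+2\kappa_1(\|z_j\|-2)$. For $\|z_j\|\ge3$, it is at least $2\kappa_1(\|z_j\|-2)-\kappa_1$. Both cases give \eqref{eq:wall}.

Next we show that
\begin{equation}\label{eq:ratchet}
\|\nabla\Phi(x)\|\le1/4\quad\Longrightarrow\quad\Phi(x)<-3p .
\end{equation}
By \eqref{eq:wall}, every $\|z_j\|<2$ at such a point. Thus $\rho(z_j)=z_j$ and $\Phi=\sum_j\sigma(t-j)E_j$. If $\theta(t-j)>0$, then $\phi(t-j)=1$. Since $\psi$ is radially nonincreasing, $\nabla_{z_j}\Phi$ is then $z_j-u_j$ multiplied by a scalar that is at least one. Hence $\|z_j-u_j\|\le1/4$, and
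\[
E_j=\tfrac12\|z_j-u_j\|^2-\tfrac12\|u_j\|^2-32\le-32 .
\]
The equation for $\sigma$ gives
\[
\partial_t\Phi=\sum_j\theta(t-j)\sigma(t-j)E_j-\frac{\Phi}{p}-\sum_j\sigma(t-j)\phi'(t-j)\langle u_j,z_j\rangle .
\]
The first sum is at most $-32$. The last sum has at most two nonzero terms, each of modulus at most $5e<14$. Therefore $-1/4\le-4-\Phi/p$, which proves \eqref{eq:ratchet}.

For (b), completing the square shows that $E_j\ge-\frac{25}{32}\phi(t-j)^2-32\psi(z_j-u_j)$. A point occupying $k$ wells thus has $\Phi\ge-9-87k$. This exceeds $-p$ when $k\le p/100$, and \eqref{eq:ratchet} completes (b). The same estimate gives $\Phi\ge-88p$ everywhere.

For (a), note that $\Phi(0)=0$. The function $\Phi$ is periodic in $t$ and coercive in $z$, so it has a minimizer, where $F=0$ by \eqref{eq:ratchet}. If $-3p\le\Phi\le-p$, then $\chi'(\Phi)^2=F/p$, and so $\|\nabla F\|^2\ge F/(16p)$. If $\Phi\ge-p$, then $E_j\le13$, \eqref{eq:wall}, and \eqref{eq:ratchet} give
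\[
F\le(13e+2)p+\|\nabla F\|^2\le610\,p\,\|\nabla F\|^2 .
\]

For (c), $E_j$ and its first two derivatives are universally bounded. Consider the second derivative of $\sigma(t-j)E_j$ in a direction $(s,w_1,\dots,w_p)$. For an active block its modulus is $\lesssim s^2+\|w_j\|^2$. For an inactive block it is $\lesssim s^2/p^2+\|w_j\|^2$, because $\sigma'=-\sigma/p$ there. The remaining terms of $\Phi$ are multiples of squared distances to balls in separate blocks. Hence $\nabla\Phi$ has a universal Lipschitz constant.

The function $\chi'$ takes values in $[0,1]$, is $1/(2p)$-Lipschitz, and is constant above $-p$. Where $\Phi\le-p$, smoothness gives $\|\nabla\Phi\|^2\lesssim\Phi-\min\Phi\lesssim p$. So $\nabla F=\chi'(\Phi)\nabla\Phi$ also has a universal Lipschitz constant. The bound on $\nabla_xT$ holds because only the active blocks contribute.
\end{proof}

\section{Lower Bounds}\label{app:low}

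Fix positive definite $Q\in\cQ$ and $\Sigma\in\cS$ and a vector $v$ with $v_0=1$. Write $\ell$ and $\iota$ for the numbers in \eqref{eq:li}. We may take $x_0=0$.

\paragraph{The ensemble.} Let $\gamma>0$ and $r=\kappa_2\gamma/\ell$. A sample $\xi$ consists of vectors $Z_{ij}\in\mathbb R^D$, one for each model $i$ and block $j$. For each block and each of the $D$ coordinates, the entries indexed by $i$ form a centered Gaussian vector with covariance $\Sigma/(\kappa_2\gamma^2D)$. These Gaussian vectors are independent. Define
\[
J_i(x,\xi)=\gamma r\big(v_iF(x/r)-T(x/r)[Z_{i1},\dots,Z_{ip}]\big).
\]
Then $\R_a(x)=(a^\top v)\gamma rF(x/r)$. Its gradient is $|a^\top v|\ell$-Lipschitz, and $(a^\top v)^2\ell^2\le a^\top Qa$. By Lemma~\ref{lem:land}(c), the variance of $\nabla J_a$ is at most $a^\top\Sigma a$. So Assumptions~\ref{as:Q} and~\ref{as:S} hold for admissible $u$. By Lemma~\ref{lem:land}(a), the initial gap is $2p\gamma r$, and Assumption~\ref{as:PL} holds whenever $c_H\le\ell/(1220\kappa_2p)$.

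\begin{lemma}\label{lem:info}
Let $B\le p/(400\kappa_2\gamma^2\iota)$ and let $D$ be sufficiently large. For every algorithm with budget $B$ there is an admissible $u$ such that, with probability at least $1/2$,
\[
\|\nabla\R_H(\hat x)\|>\gamma/4\qquad\text{and}\qquad\R_H(\hat x)-\R_\star>p\gamma r .
\]
\end{lemma}

\begin{proof}
Draw the $u_j$ independently from $N(0,I_D/D)$, and condition on the algorithm's internal randomness. Activity and occupation refer to the rescaled point $x/r$. We analyze an auxiliary run and then compare it with the true run.

\emph{The auxiliary run.} When model $i$ is queried on sample $\xi$, disclose $Y_{ij}=v_iu_j+Z_{ij}$ for each active block $j$. Let $G(\xi,j)$ be the set of models disclosed so far for this sample and block. With $\cI_\emptyset=0$, put
\[
\pi_j=\kappa_2\gamma^2\sum_\xi v^\top\cI_{G(\xi,j)}v .
\]
As soon as $\pi_j>1$, \emph{release} block $j$ by disclosing $u_j$.

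The function $\Phi+2p+T[u]$ depends on $u$ only through the terms $\psi(z_j-u_j)$. Let $\tilde F$ be this function with those terms deleted for all unreleased blocks. Answer the query with the value and gradient of
\[
\gamma r\big(v_i\tilde F(x/r)-T(x/r)[Y_{i1},\dots,Y_{ip}]\big).
\]
Inactive blocks contribute nothing to $T$ or its gradient, so the answer depends only on disclosed data.

\emph{Few blocks are released.} We have $v^\top\cI_Gv\le\iota C_G$ for every group, and each query involves at most four blocks. Hence $\sum_j\pi_j\le4\kappa_2\gamma^2\iota B\le p/100$ on every path. At most $p/100$ blocks are ever released.

\emph{Other wells are not found.} Each disclosure is a linear function of jointly Gaussian variables, selected using only earlier disclosures. The posterior is therefore the one obtained by regarding the selected observations as fixed. For an unreleased block, $u_j$ is conditionally Gaussian with covariance $I_D/(D(1+\pi_j))$, where $\pi_j\le1$.

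Among balls of a given radius, the one centered at the mean has the largest Gaussian measure~\cite{anderson}. The next query, or the output, thus occupies well $j$ with conditional probability at most
\[
\mathbb P(\chi_D^2<D/2)\le8/D,
\]
by Chebyshev's inequality. There are at most $1+B/\min_iC_i$ such points and $p$ blocks. As $D\to\infty$, with probability tending to one uniformly over algorithms, $u$ is admissible and no query or output occupies a well that is unreleased at that time.

\emph{Comparison.} On this event, every query and the output occupy at most $p/100$ wells. The deleted terms and their gradients vanish at these points. Lemma~\ref{lem:land}(b) shows that each auxiliary answer equals the true answer, so the two runs coincide by induction. It also gives the stated inequalities at the output. Averaging over $u$ yields an admissible $u$ for which they hold with probability at least $1/2$.
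\end{proof}

\paragraph{Stationarity.} Take $\gamma=8\epsilon$ and $p=\lfloor\ell\Delta/(2\kappa_2\gamma^2)\rfloor$. Then $p\ge100$ for small $\epsilon$, and the initial gap is at most $\Delta$. With the budget of Lemma~\ref{lem:info}, the expected squared gradient norm is at least $2\epsilon^2$. Hence
\[
B_{\rm st}(\epsilon)\gtrsim\frac{\ell}{\iota}\cdot\frac{\Delta}{\epsilon^4}.
\]
Choose $(Q,\Sigma,v)$ with $\ell/\iota\ge\cH_1/2$ and apply Lemma~\ref{lem:dual}. This proves the first lower bound of Theorem~\ref{th:low}.

\paragraph{The PL estimation term.} Choose $\bar Q\in\cQ$ with $\bar Q_{00}=L_H^2$, and put $\bar v=\bar Qe_0/L_H^2$. On $\mathbb R^D$, consider
\[
J_i(x,\xi)=\frac{c_H\bar v_i}{2}\|x\|^2-\gamma\langle v_iu+Z_i,x\rangle,\qquad\gamma^2=32c_H\epsilon,
\]
where the noise is Gaussian as before, with covariance $\Sigma/(\gamma^2D)$ per coordinate. Cauchy--Schwarz gives $c_H^2(a^\top\bar v)^2\le a^\top\bar Qa$, and
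\[
\R_H(x)-\R_\star=16\epsilon\,\|c_Hx/\gamma-u\|^2 .
\]
All four assumptions hold if $\|u\|\le5/4$ and $25\epsilon\le\Delta$.

Draw $u\sim N(0,I_D/D)$, and disclose $v_iu+Z_i$ at each query. If $B\le1/(\gamma^2\iota)$, the final posterior is Gaussian with isotropic covariance at least $I_D/(2D)$, as in Lemma~\ref{lem:info}. With probability tending to one, $\|u\|\le5/4$ and the gap of the output is at least $4\epsilon$. Therefore
\begin{equation}\label{eq:quad}
B_{\rm PL}(\epsilon)\ge\frac{1}{32\,\iota\,c_H\,\epsilon}.
\end{equation}
By Lemma~\ref{lem:dual}, this gives the term $\cV/c_H$.

\paragraph{The PL curvature term.} Return to the first ensemble and let $p=\lfloor\ell/(1220\kappa_2c_H)\rfloor$. If $p\ge100$, choose $\gamma$ so that $p\gamma r=\kappa_2p\gamma^2/\ell=4\epsilon$. The initial gap is $8\epsilon\le\Delta$, and Lemma~\ref{lem:info} gives
\[
B_{\rm PL}(\epsilon)\ge\frac{p^2}{1600\,\ell\,\iota\,\epsilon}\gtrsim\frac{\ell}{\iota}\cdot\frac{1}{c_H^2\epsilon}.
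\]
If $p<100$, then $\ell\lesssim c_H$, and the final bound follows from \eqref{eq:quad} instead. Choosing $\ell/\iota\ge\cH_1/2$ and applying Lemma~\ref{lem:dual} gives the term $\cH/(\Lambda c_H^2)$. The larger of the two PL bounds is at least half their sum, which completes the proof of Theorem~\ref{th:low}.\qed

\end{document}
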